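\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}

\title{Horvitz--Thompson estimators for functional data: a proof of the central limit theorem without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a large population of curves can be estimated from a survey sample, and Cardot and Josserand showed that its Horvitz--Thompson estimator obeys a central limit theorem in the space of continuous functions. We give a short proof that needs neither chaining nor a moment criterion for tightness. Since the population is finite, the H\"older quotient of the estimation error attains its maximum, and the triangle inequality near the maximizing pair of instants is enough to bound that maximum in mean square. The limit theorem and the uniform rate of convergence follow together. The covariance estimator is also handled directly, uniformly in both arguments. A stratified example shows that the scalar normality assumption has to cover linear combinations of values of the curves, as it does in the original proof.
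\end{abstract}

\medskip
\noindent\textbf{keywords.} Covariance function; Functional Central Limit Theorem; H\"older continuity; Survey sampling; Tightness.

\section{Introduction}

An operator of millions of electricity meters may prefer to read a random sample of them and estimate the mean consumption curve. A confidence band around this estimate requires the limiting law of the whole error curve. Cardot \& Josserand (2011, Proposition 3.3) obtained this law for the Horvitz--Thompson estimator, together with uniform consistency results for the mean and the variance. Their functional central limit theorem was extended to noisy curves by Cardot, Degras \& Josserand (2013) and to model-assisted estimators by Cardot, Goga \& Lardin (2013).

The difficult step is to pass from the variance of one increment of the error to a bound on all increments at once. Cardot \& Josserand invoke Theorem 12.3 of Billingsley (1968) for tightness, and a maximal inequality with packing numbers (van der Vaart \& Wellner, 2000, Theorem 2.2.4) for consistency. Both results are proved by combining estimates over many scales. The classical alternatives expand the process in the Schauder basis (Kerkyacharian \& Roynette, 1991) or, as in Stroock \& Varadhan (1979, \S 2.1), apply the lemma of Garsia, Rodemich \& Rumsey (1970), whose proof builds an infinite chain of points.

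We show that one scale suffices. The error curve is a finite linear combination of H\"older functions, so it is known to be H\"older from the start, although with a constant that may grow with the sample size. Its H\"older quotient for a smaller exponent therefore has a maximum. Around the maximizing pair there is a square, with side proportional to the distance between the two instants, on which the quotient keeps half of its value. Integrating over this square gives a bound free of the sample size.

The resulting inequality, (\ref{eq:key}) below, is not new. It is the quadratic case of the Garsia--Rodemich--Rumsey lemma, also known as the fractional Morrey inequality, and taking its expectation is the idea used by Stroock \& Varadhan. Brasco, Prinari \& Sk (2023) review its proofs and, following Hynd \& Seuffert (2018), use a local form of it to show that the H\"older quotient has a maximum. We argue in the opposite direction. Exploiting a seminorm known in advance to be finite is itself a familiar device in elliptic regularity; see for example Simon (1997). Our contribution is to notice that this device is available in a finite population, where it reduces the difficult step to a few lines. The elementary variance and interpolation bounds and the Cram\'er--Wold step follow Cardot \& Josserand, and are proved again here.

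\section{Notation, estimators and basic properties}

Each unit $k$ of $U_N=\{1,\dots,N\}$ carries a deterministic real function $Y_k$ on $[0,T]$. A random sample of fixed size $n$ is drawn, and $I_k$ equals $1$ if it contains $k$ and $0$ otherwise. Put $\pi_k=\E(I_k)$, $\pi_{kl}=\E(I_kI_l)$ and $\Delta_{kl}=\pi_{kl}-\pi_k\pi_l$, so that $\pi_{kk}=\pi_k$. Sums over units run over $U_N$. The mean curve, its Horvitz--Thompson estimator and the normalized error are
\[
\mu_N=\frac1N\sum_k Y_k,\qquad
\widehat\mu_N=\frac1N\sum_k\frac{I_k}{\pi_k}Y_k,\qquad
X_N=\sqrt n\,(\widehat\mu_N-\mu_N).
\]
The estimator is unbiased, with covariance function
\[
\gamma_N(r,t)=\frac1{N^2}\sum_{k,l}\frac{\Delta_{kl}}{\pi_k\pi_l}Y_k(r)Y_l(t).
\]

The curves are recorded on a grid $0=t_1<\dots<t_d=T$, which depends on $N$ and has mesh $h=\max_i(t_{i+1}-t_i)$. Writing $\tilde Y_k$ for the piecewise linear interpolant of $Y_k$ on this grid, the estimators that can be computed are
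\[
\widehat\mu_d(t)=\frac1N\sum_k\frac{I_k}{\pi_k}\tilde Y_k(t),\qquad
\widehat\gamma_d(r,t)=\frac1{N^2}\sum_{k,l}\frac{I_kI_l}{\pi_{kl}}\frac{\Delta_{kl}}{\pi_k\pi_l}\tilde Y_k(r)\tilde Y_l(t).
\]
The space $C[0,T]$ carries the supremum norm, and
\[
[f]_a=\sup_{r\ne t}\frac{|f(t)-f(r)|}{|t-r|^a}
\]
is the H\"older seminorm of order $a$. The letter $C$ denotes constants that may change from line to line but do not depend on $N$, on the sample or on time.

\section{Asymptotic properties}

\subsection{Assumptions}

The populations are nested and $N$ tends to infinity. We keep the conditions of Cardot \& Josserand (2011) and their numbering.

\medskip
\noindent\textit{Assumption} 1. The ratio $n/N$ has a limit in $(0,1)$.

\medskip
\noindent\textit{Assumption} 2. For some positive $\lambda$, $\lambda^*$ and $C_1$, and all $N$ and $k\neq l$, we have $\pi_k\ge\lambda$, $\pi_{kl}\ge\lambda^*$ and $n|\Delta_{kl}|\le C_1$.

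\medskip
\noindent\textit{Assumption} 3. The $Y_k$ are continuous and $\mu_N$ converges in $C[0,T]$.

\medskip
\noindent\textit{Assumption} 4. For some $\beta>1/2$, $C_2$ and $C_3$, and all $N$, $r$ and $t$,
\[
\frac1N\sum_kY_k(0)^2\le C_2,\qquad
\frac1N\sum_k\{Y_k(t)-Y_k(r)\}^2\le C_3|t-r|^{2\beta}.
\]

The last bound in Assumption 2 was originally written with an upper limit, which is equivalent after enlarging $C_1$. Assumption 3 is not used below.

\subsection{Consistency}

The first part of the next proposition is the estimate on which the central limit theorem rests.

\begin{proposition}\label{prop:mean}
Under Assumptions 1--4, for any fixed $a$ with $0<a<\min(1,\beta-1/2)$,
\begin{equation}\label{eq:holder}
\E\bigl\{X_N(0)^2+[X_N]_a^2\bigr\}\le C.
\end{equation}
If moreover $nh^{2\beta}\to0$, then $\sqrt n\,\E\{\sup_t|\widehat\mu_d(t)-\mu_N(t)|\}\le C$.
\end{proposition}

Estimation of the covariance calls for conditions of order four. Neither they nor Proposition \ref{prop:cov} are needed for the central limit theorem.

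\medskip
\noindent\textit{Assumption} 5. The maximum $\rho_N$ of $|\E\{(I_kI_l-\pi_{kl})(I_{k'}I_{l'}-\pi_{k'l'})\}|$ over distinct $k,l,k',l'$ tends to zero. Also, for some $C_4$ and $C_5$, and all $N$, $r$ and $t$,
\[
\frac1N\sum_kY_k(0)^4\le C_4,\qquad
\frac1N\sum_k\{Y_k(t)-Y_k(r)\}^4\le C_5|t-r|^{4\beta}.
\]

\begin{proposition}\label{prop:cov}
Under Assumptions 1--5, if $h\to0$, then
\[
n\,\E\Bigl\{\sup_{r,t\in[0,T]}|\widehat\gamma_d(r,t)-\gamma_N(r,t)|\Bigr\}\to0.
\]
\end{proposition}

Cardot \& Josserand (2011) state this on the diagonal $r=t$, and Cardot, Degras \& Josserand (2013) treat the whole square for uniformly H\"older curves. No maximal inequality is required, because the normalized covariance estimator has a modulus of continuity common to all samples.

\subsection{Asymptotic normality and confidence bands}

Conditions on low-order inclusion probabilities do not imply asymptotic normality, even for a real variable (Chen, 2026). Normality for real variables is therefore taken as a hypothesis.

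\medskip
\noindent\textit{Assumption} 6. (i) The limit $\breve\gamma(r,t)=\lim_Nn\gamma_N(r,t)$ exists for all $r$ and $t$. (ii) Let $y_k=\sum_{i=1}^mc_iY_k(\tau_i)$, with fixed coefficients and instants such that $\sum_{i,j}c_ic_j\breve\gamma(\tau_i,\tau_j)>0$. Then $N^{-1}\sum_kI_ky_k/\pi_k$, centred and divided by its standard deviation, converges in distribution to $\mathcal N(0,1)$.

\medskip
This spells out the hypothesis with which Cardot \& Josserand work. Part (i) is presupposed by their definition of the limiting covariance. For part (ii), they assume in words a central limit theorem for real variables with moments of order $2+\delta$, display it for $y_k=Y_k(t)$, and apply it in their proof to the combinations above. The moment condition has no other role, so we omit it. The displayed case alone would not suffice, as we show in Section \ref{sec:strat}. We can now state the main result.

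\begin{proposition}\label{prop:clt}
Under Assumptions 1--4 and 6, if $nh^{2\beta}\to0$, then
\[
\sqrt n\,(\widehat\mu_d-\mu_N)\to X\quad\mbox{in distribution in }C[0,T],
\]
where $X$ is a centred Gaussian process with continuous paths and covariance $\breve\gamma$.
\end{proposition}

Conversely, under the other hypotheses, the conclusion implies Assumption 6(ii): apply the continuous map $f\mapsto\sum_ic_if(\tau_i)$ and use (\ref{eq:interp}) below. Thus 6(ii) cannot be weakened.

Suppose in addition that Assumption 5 holds and $\inf_t\breve\gamma(t,t)>0$. The functions $n\gamma_N(t,t)$ are equicontinuous by (\ref{eq:moments}) below, so they converge uniformly. By Propositions \ref{prop:cov} and \ref{prop:clt} and Slutsky's lemma, the probability that the band $\widehat\mu_d(t)\pm c\max\{\widehat\gamma_d(t,t),0\}^{1/2}$ contains $\mu_N(t)$ for all $t$ tends to
\[
\Pa\Bigl\{\sup_t|X(t)|/\breve\gamma(t,t)^{1/2}\le c\Bigr\}
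\]
at every continuity point $c$ of this distribution function. We do not discuss the choice of $c$, for which see Cardot, Degras \& Josserand (2013).

\section{Stratified sampling designs}\label{sec:strat}

A design with three strata explains the wording of Assumption 6. For $m\ge2$, take $N=6m$ units $(j,g)$, where $1\le j\le2m$ and $g\in\{0,1,2\}$ is the stratum. On $[0,2]$, set
\[
Y_{(j,g)}(t)=(-1)^j\phi_g(t),\qquad \phi_g(t)=\max(1-|t-g|,0).
\]
Let $A$ and $B$ be uniformly distributed subsets of size $m$ of $\{1,\dots,2m\}$ and let $\eta$ be a fair random sign, the three being independent. Select $A$ in stratum 0 and $B$ in stratum 1. In stratum 2, select $A$ if $\eta=1$ and its complement if $\eta=-1$.

\begin{proposition}\label{prop:example}
These uniformly bounded curves and this design satisfy Assumptions 1--4 and 6(i), and $\gamma_N(t,t)^{-1/2}\{\widehat\mu_N(t)-\mu_N(t)\}\to\mathcal N(0,1)$ in distribution for every $t$. However, whatever the grid, $\sqrt n(\widehat\mu_d-\mu_N)$ has no Gaussian limit.
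\end{proposition}

\section{Concluding remarks}

The proof of the central limit theorem consists of the proofs of Propositions \ref{prop:mean} and \ref{prop:clt}. From the literature it takes only the Arzel\`a--Ascoli theorem, Prohorov's theorem, the Cram\'er--Wold device and Slutsky's lemma, which also underlie the original argument. The tightness criterion and the maximal inequality are both replaced by (\ref{eq:half}) and (\ref{eq:key}). The condition $\beta>1/2$ enters once, to make a power of $|v-u|$ integrable.

The method needs paths that are already known to be H\"older, but their H\"older constant is irrelevant. It therefore applies to other estimators built from finitely many observations by interpolation or by smoothing with Lipschitz weights, provided the bounds (\ref{eq:moments}) hold.

\appendix
\section*{Appendix: proofs}

For $y\in\mathbb R^N$ write $\|y\|^2=N^{-1}\sum_ky_k^2$, so that $N^{-1}\sum_k|y_k|\le\|y\|$. Let $Y(t)$ and $\tilde Y(t)$ be the vectors with coordinates $Y_k(t)$ and $\tilde Y_k(t)$. Assumption 4 gives $\|Y(t)\|\le C$ and $\|Y(t)-Y(r)\|\le C|t-r|^\beta$.

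\begin{proof}[Proof of Proposition \ref{prop:mean}]
\textit{Real variables.} Put
\[
L(y)=\frac1N\sum_k\Bigl(\frac{I_k}{\pi_k}-1\Bigr)y_k,\qquad
b_{kl}=\frac{n\Delta_{kl}}{N^2\pi_k\pi_l}.
\]
By Assumption 2, $|b_{kk}|\le C/N$ and $|b_{kl}|\le C/N^2$ for $k\ne l$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:form}
|L(y)|\le\|y\|/\lambda,\qquad \sum_{k,l}|b_{kl}y_kz_l|\le C\|y\|\,\|z\|.
\end{equation}
Since $X_N(t)=\sqrt n\,L\{Y(t)\}$ and $n\E\{L(y)^2\}=\sum_{k,l}b_{kl}y_ky_l$, the second bound yields
\begin{equation}\label{eq:moments}
\E\{X_N(0)^2\}\le C,\qquad \E\{|X_N(v)-X_N(u)|^2\}\le C|v-u|^{2\beta}.
\end{equation}
The first yields $|X_N(v)-X_N(u)|\le C\sqrt n\,|v-u|^\beta$ for every sample.

\smallskip
\textit{The maximizing pair.} Fix $N$ and the sample. As $a<\beta$, the quotient $|X_N(v)-X_N(u)|/|v-u|^a$, set equal to zero on the diagonal, is continuous on $[0,T]^2$. It thus attains its maximum $M=[X_N]_a$ at some pair $r<t$. Let $\ell=t-r$ and $\varepsilon=4^{-1/a}<1/4$. For $u\in[r,r+\varepsilon\ell]$ and $v\in[t-\varepsilon\ell,t]$ we have $0<v-u\le\ell$ and, by the triangle inequality,
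\begin{equation}\label{eq:half}
|X_N(v)-X_N(u)|\ge M\ell^a-2M(\varepsilon\ell)^a=M\ell^a/2.
\end{equation}
These pairs $(u,v)$ fill a square of area $(\varepsilon\ell)^2$. Hence
\begin{equation}\label{eq:key}
\int_0^T\!\!\int_0^T\frac{|X_N(v)-X_N(u)|^2}{|v-u|^{2+2a}}\,du\,dv
\ \ge\ (\varepsilon\ell)^2\,\frac{(M\ell^a/2)^2}{\ell^{2+2a}}
\ =\ \frac{\varepsilon^2}{4}[X_N]_a^2 .
\end{equation}
By (\ref{eq:moments}), the expectation of the left side is at most $C\int_0^T\!\int_0^T|v-u|^{2\beta-2-2a}\,du\,dv$, which is finite because $2\beta-2-2a>-1$. This proves (\ref{eq:holder}).

\smallskip
\textit{Interpolation.} The vector $\tilde Y(t)$ is a convex combination of values of $Y$ at two instants within $h$ of $t$. So, for every sample and every $t$,
\begin{equation}\label{eq:interp}
\lambda\,|\widehat\mu_d(t)-\widehat\mu_N(t)|\le\|\tilde Y(t)-Y(t)\|\le Ch^\beta .
\end{equation}
Therefore $\sqrt n\sup_t|\widehat\mu_d(t)-\mu_N(t)|\le|X_N(0)|+T^a[X_N]_a+C\sqrt n\,h^\beta$, and the second assertion follows from (\ref{eq:holder}).
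\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Consider the bilinear forms
\[
G(y,z)=\sum_{k,l}b_{kl}y_kz_l,\qquad
\widehat G(y,z)=\sum_{k,l}\frac{I_kI_l}{\pi_{kl}}b_{kl}y_kz_l .
\]
Then $n\gamma_N(r,t)=G\{Y(r),Y(t)\}$ and $n\widehat\gamma_d(r,t)=\widehat G\{\tilde Y(r),\tilde Y(t)\}$. By (\ref{eq:form}) and Assumption 2, both forms are bounded by $C\|y\|\,\|z\|$ for every sample. Let $F\subset[0,T]$ be a finite set such that every instant is within $\delta$ of $F$. Moving $r$ and $t$ to their nearest points in $F$ and using (\ref{eq:interp}), we get
\[
n\sup_{r,t}|\widehat\gamma_d(r,t)-\gamma_N(r,t)|
\le C(h^\beta+\delta^\beta)+\sum_{r,t\in F}\bigl|(\widehat G-G)\{Y(r),Y(t)\}\bigr|,
\]
with $C$ independent of $\delta$. As $\delta$ is arbitrary, it suffices to show that $(\widehat G-G)(y,z)\to0$ in mean square for $y=Y(r)$ and $z=Y(t)$, with $r$ and $t$ fixed.

The terms with $k=l$ add up to $L(w)$, where $w_k=Nb_{kk}y_kz_k$. The fourth moment bounds give $\|w\|\le C$, so $\E\{L(w)^2\}\le C/n\to0$.

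Let $R$ be the sum of the other terms, and put $e_{klk'l'}=\E\{(I_kI_l-\pi_{kl})(I_{k'}I_{l'}-\pi_{k'l'})\}$. We have $|e_{klk'l'}|\le\rho_N$ for distinct indices, and $|e_{klk'l'}|\le1$ for the remaining quadruples, of which there are at most $6N^3$. By the Cauchy--Schwarz inequality,
\[
\E(R^2)\le\frac C{N^4}\sum_{k,l,k',l'}|y_kz_ly_{k'}z_{l'}|\,|e_{klk'l'}|
\le C\|y\|^2\|z\|^2\Bigl(\rho_N^2+\frac6N\Bigr)^{1/2},
\]
which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Fix $a$ as in Proposition \ref{prop:mean}. For $K>0$, the set $\{f:f(0)^2+[f]_a^2\le K\}$ is closed, bounded and equicontinuous, hence compact in $C[0,T]$. By (\ref{eq:holder}) and Markov's inequality, $X_N$ lies outside it with probability at most $C/K$. So $(X_N)$ is tight.

A combination $\sum_ic_iX_N(\tau_i)$ is centred, and its variance tends to $\sigma^2=\sum_{i,j}c_ic_j\breve\gamma(\tau_i,\tau_j)$. It converges in distribution to $\mathcal N(0,\sigma^2)$, by Assumption 6(ii) if $\sigma>0$ and by Chebyshev's inequality if $\sigma=0$. By the Cram\'er--Wold device, the finite-dimensional laws of $X_N$ converge to centred Gaussian laws with covariance $\breve\gamma$.

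By Prohorov's theorem, a tight sequence in $C[0,T]$ whose finite-dimensional laws converge has a limit in distribution in $C[0,T]$, with the limiting finite-dimensional laws (Billingsley, 1968, \S\S 6 and 8). Thus $X_N\to X$. Finally, (\ref{eq:interp}) shows that $\sqrt n(\widehat\mu_d-\mu_N)$ is uniformly within $C\sqrt n\,h^\beta\to0$ of $X_N$, so it has the same limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Here $n=3m$, $\pi_k=1/2$ and $\mu_N=0$. Two units in different strata have $\pi_{kl}=1/4$. Two units in the same stratum have $\pi_{kl}=(m-1)/(4m-2)\ge1/6$ and $\Delta_{kl}=-1/(8m-4)$. The curves are bounded by one and $1$-Lipschitz. So Assumptions 1--4 hold with $\beta=1$.

Put $\xi_A=(3m)^{-1/2}\sum_{j\in A}(-1)^j$ and define $\xi_B$ likewise. Then
\[
X_N=\xi_A\phi_0+\xi_B\phi_1+\eta\,\xi_A\phi_2 .
\]
The number of even elements of $A$ is hypergeometric, so $\xi_A$ is symmetric, has variance $m/(6m-3)$, and converges in distribution to $\mathcal N(0,1/6)$ by the normal approximation to that law (H\'ajek, 1960). The three coefficients of $X_N$ have the same law and are uncorrelated. Hence Assumption 6(i) holds with $\breve\gamma(r,t)=\sum_g\phi_g(r)\phi_g(t)/6$, and $\breve\gamma(t,t)\ge1/12$.

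On $[0,1]$ only the independent variables $\xi_A$ and $\xi_B$ appear in $X_N$, and on $[1,2]$ only the independent variables $\xi_B$ and $\eta\xi_A$. This gives asymptotic normality at each instant. But $X_N(0)+X_N(2)=(1+\eta)\xi_A$ converges to a law with an atom of mass exactly $1/2$ at zero, which is not Gaussian. As $0$ and $2$ belong to every grid, the same holds with $\widehat\mu_d$ in place of $\widehat\mu_N$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

\item \textsc{Billingsley, P.} (1968). \textit{Convergence of Probability Measures}. Wiley, New York.

\item \textsc{Brasco, L., Prinari, F. \& Sk, F.} (2023). On Morrey's inequality in Sobolev--Slobodecki\u{\i} spaces. arXiv:2309.06058.

\item \textsc{Cardot, H., Degras, D. \& Josserand, E.} (2013). Confidence bands for Horvitz--Thompson estimators using sampled noisy functional data. \textit{Bernoulli} \textbf{19}, 2067--2097.

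\item \textsc{Cardot, H., Goga, C. \& Lardin, P.} (2013). Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. \textit{Electron. J. Statist.} \textbf{7}, 562--596.

\item \textsc{Cardot, H. \& Josserand, E.} (2011). Horvitz--Thompson estimators for functional data: asymptotic confidence bands and optimal allocation for stratified sampling. \textit{Biometrika} \textbf{98}, 107--118. Numbering refers to arXiv:0912.3891.

\item \textsc{Chen, J.} (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

\item \textsc{Garsia, A. M., Rodemich, E. \& Rumsey, H.} (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \textit{Indiana Univ. Math. J.} \textbf{20}, 565--578.

\item \textsc{H\'ajek, J.} (1960). Limiting distributions in simple random sampling from a finite population. \textit{Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{5}, 361--374.

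\item \textsc{Hynd, R. \& Seuffert, F.} (2018). Extremal functions for Morrey's inequality. arXiv:1810.04393.

\item \textsc{Kerkyacharian, G. \& Roynette, B.} (1991). Une d\'emonstration simple des th\'eor\`emes de Kolmogorov, Donsker et Ito--Nisio. \textit{C. R. Acad. Sci. Paris S\'er. I} \textbf{312}, 877--882.

\item \textsc{Simon, L.} (1997). Schauder estimates by scaling. \textit{Calc. Var. Partial Differential Equations} \textbf{5}, 391--407.

\item \textsc{Stroock, D. W. \& Varadhan, S. R. S.} (1979). \textit{Multidimensional Diffusion Processes}. Springer, Berlin.

\item \textsc{van der Vaart, A. W. \& Wellner, J. A.} (2000). \textit{Weak Convergence and Empirical Processes}. Springer, New York.

\end{list}

\end{document}
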